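# A short proof of exactness for the trust region subproblem with non-intersecting linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider minimizing a quadratic function over the nonempty intersection of the unit ball with $m$ half-spaces. Burer and Yang showed that, if no feasible point makes two of the linear constraints tight, then the semidefinite relaxation with all RLT and SOC-RLT constraints has only rank-1 extreme points, and hence has no gap. This paper gives a short, self-contained proof of their theorem. It uses no induction on $m$, no bound on the rank of extreme points, and no earlier result for small $m$. The main step is an explicit formula that splits a matrix into two pieces, each supported on one of the hyperplanes. The proof also covers linear constraints that meet in the feasible set only on the unit sphere.

**Keywords** Trust-region subproblem · Semidefinite programming · Second-order cone programming · Rank-one decomposition

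**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Adding $m$ linear inequalities to the classical trust region subproblem gives

$$
v(T_m):=\min_x\left\{x^TQx+c^Tx \;:\; \|x\|\le 1,\ \ a_i^Tx\le b_i\ \ (i=1,\dots,m)\right\}, \tag{$T_m$}
$$

where the symmetric matrix $Q$ may be indefinite. Multiplying the constraints in pairs and replacing $xx^T$ by a symmetric matrix $X$ leads to the convex relaxation

$$
\begin{aligned}
v(R_m):=\min_{x,X}\quad & Q\bullet X+c^Tx\\
\text{s.t.}\quad & \operatorname{trace}(X)\le 1,\quad X\succeq xx^T,\\
& \|b_ix-Xa_i\|\le b_i-a_i^Tx && (1\le i\le m),\\
& b_ib_j-b_ja_i^Tx-b_ia_j^Tx+a_i^TXa_j\ge 0 && (1\le i<j\le m).
\end{aligned}\tag{$R_m$}
$$

Here $Q\bullet X=\operatorname{trace}(QX)$. The last two families are the *SOC-RLT* and *RLT* constraints, where SOC stands for second-order cone and RLT for reformulation-linearization technique. We write $\mathcal F(T_m)$ and $\mathcal F(R_m)$ for the two feasible sets.

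The equality $v(R_0)=v(T_0)$ is classical and follows, for example, from Pataki's rank bound [9]. Sturm and Zhang [10] proved $v(R_1)=v(T_1)$. Ye and Zhang [11] treated two linear constraints of which at least one is required to be tight. Burer and Anstreicher [4] showed that $(R_2)$ is exact for parallel constraints, and that it can have a gap when the constraints cross inside the ball.

Burer and Yang [5] then settled the *non-intersecting* case for every $m$. If $\mathcal F(T_m)$ is nonempty and none of its points makes two linear constraints tight, then every extreme point of $\mathcal F(R_m)$ satisfies $X=xx^T$. Later work includes an algorithm that recovers an optimal $x$ in this case [6], another proof for $m=1$ [1], and exactness results for additional non-intersecting quadratic inequalities [7, 8]. For general $m$, the proof in [5] is the simplest earlier one known to us.

In this paper, we give a simpler proof of the theorem of Burer and Yang under the same hypotheses. We prove it in the equivalent form

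$$
\mathcal F(R_m)=\mathcal H:=\operatorname{conv}\{(x,xx^T):x\in\mathcal F(T_m)\}.
$$

Apart from elementary linear algebra, we use only Minkowski's theorem: a compact convex set in finite dimensions is the convex hull of its extreme points. Section 2 compares the two proofs, and Sects. 3 and 4 contain the complete argument. Section 5 allows the constraints to meet on the unit sphere.

## 2 Burer and Yang's analysis revisited

This section explains what is kept from [5] and what is removed. Nothing later depends on it.

The proof in [5] is an induction on $m$, whose base case comes from rank bounds for semidefinite systems. It examines an extreme point through the matrix

$$
Y(x,X):=\begin{pmatrix}1&x^T\\ x&X\end{pmatrix}.
$$

When an SOC-RLT constraint is active, that proof decomposes $Y(x,X)$ using the theorem for $m=1$ and then appeals to the facial structure of the second-order cone. The longest part concerns an active RLT constraint involving the index $m$, and it has three steps:

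1. No other RLT constraint involving $m$ is active.
2. The induction hypothesis, together with a lemma on extreme points of a convex set cut by a half-space, then gives $\operatorname{rank}Y(x,X)\le2$.
3. By this rank bound, subtracting two particular rank-1 matrices from $Y(x,X)$ leaves a remainder $M$ equal to zero.

We keep the division into cases by active constraints, and we use the same two rank-1 matrices. Our observation is that *$M$ does not have to vanish*. It can be shared between the two rank-1 matrices so that each piece satisfies the homogeneous form of the trace constraint and is supported on one hyperplane. Once redundant constraints are removed, each hyperplane meets the ball only in feasible points. Each piece is then handled by the same decomposition that handles the ball alone. This removes steps 1 and 2 and the induction. An active SOC-RLT constraint needs only one subtraction, so the case $m=1$ is proved along the way.

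The closest precedent for our treatment of an active RLT constraint is the complementarity theorem of Ye and Zhang [11, Sect. 2.3]; see also [3, Theorem 1]. Proposition 2 below could be deduced from that theorem and [5, Lemma 4]. We instead prove it directly from the splitting formula (4). To our knowledge, this formula and the resulting induction-free proof are new. The three lemmas of the next section rest on known facts, which we credit and reprove.

## 3 Preliminaries

Throughout, $x\in\mathbb R^n$ and $\mathcal F(T_m)\neq\emptyset$. The non-intersecting condition is the following.

**Assumption 1** At each point of $\mathcal F(T_m)$, at most one linear constraint is tight.

The next assumption is temporary and is removed in the proof of Theorem 1.

**Assumption 2** No linear constraint is redundant. That is, for each $i$, some point of the unit ball violates the $i$th linear constraint and no other.

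We work in homogeneous coordinates. Let $J:=\operatorname{Diag}(1,-1,\dots,-1)$, of order $n+1$, and define

$$
s_i:=\begin{pmatrix}b_i\\-a_i\end{pmatrix},\qquad
\mathcal L:=\left\{\begin{pmatrix}t\\ y\end{pmatrix}:\|y\|\le t\right\},\qquad
\mathcal K:=\{u\in\mathcal L: s_i^Tu\ge0\ \text{ for all } i\}.
$$

The nonzero vectors of $\mathcal K$ are the positive multiples of the vectors $\binom1y$ with $y\in\mathcal F(T_m)$. Let $\mathcal C$ be the set of finite sums of matrices $uu^T$ with $u\in\mathcal K$. Because the top-left entry of $Y(x,X)$ is 1,

$$
(x,X)\in\mathcal H\iff Y(x,X)\in\mathcal C. \tag{1}
$$

For $Y=Y(x,X)$ we have $Ys_i=\binom{b_i-a_i^Tx}{b_ix-Xa_i}$. The SOC-RLT constraints thus read $Ys_i\in\mathcal L$, and the RLT constraints read $s_j^TYs_i\ge0$ for $j\ne i$. The latter inequality holds for $j=i$ whenever $Y\succeq0$. Hence, as in [5, Lemma 2],

$$
(x,X)\in\mathcal F(R_m)\iff Y\succeq0,\quad J\bullet Y\ge0,\quad Ys_i\in\mathcal K\ \text{ for all } i. \tag{2}
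$$

The set $\mathcal F(R_m)$ is compact and convex, and it contains $\mathcal H$.

The first lemma is a form of the rank-1 decomposition of Sturm and Zhang [10]. The averaging over signs comes from the proof of the S-lemma in Ben-Tal and Nemirovski [2].

**Lemma 1** *If $Z\succeq0$ and $J\bullet Z\ge0$, then $Z$ is a finite sum of matrices $uu^T$ with $u\in\mathcal L\cap\operatorname{range}(Z)$.*

*Proof* Write $Z=BB^T$ with $B$ square. After multiplying $B$ on the right by an orthogonal matrix, we may assume that $B^TJB$ is diagonal. For every $\sigma\in\{\pm1\}^{n+1}$,

$$
(B\sigma)^TJ(B\sigma)=\operatorname{trace}(B^TJB)=J\bullet Z\ge0,
$$

so $B\sigma$ or $-B\sigma$ lies in $\mathcal L\cap\operatorname{range}(Z)$. The matrices $\sigma\sigma^T$ average to $I$, so the matrices $(B\sigma)(B\sigma)^T$ average to $Z$. $\square$

The two assumptions enter only through the second lemma. The geometric claim in its proof is [5, Lemma 4], with the same argument.

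**Lemma 2** *Under Assumptions 1 and 2, if $Z\succeq0$, $J\bullet Z\ge0$, and $Zs_i=0$ for some $i$, then $Z\in\mathcal C$.*

*Proof* We claim that every $x$ in the unit ball with $a_i^Tx=b_i$ is feasible. Let $p$ be feasible, and let $w$ be a point of the ball violating only constraint $i$. The segment from $p$ to $w$ contains a feasible point $y$ with $a_i^Ty=b_i$. Suppose $x$ is infeasible, and let $z$ be the last feasible point on the segment from $y$ to $x$. This segment stays in the ball and keeps constraint $i$ tight, so a second linear constraint must be tight at $z$. This contradicts Assumption 1 and proves the claim.

By the claim, every $u\in\mathcal L$ with $s_i^Tu=0$ lies in $\mathcal K$. Since $\operatorname{range}(Z)$ is orthogonal to $s_i$, Lemma 1 gives $Z\in\mathcal C$. $\square$

The third lemma is one step of symmetric Gaussian elimination. Extracting a rank-1 term along $Ys_i$ is a device that goes back, for this problem, to [10, 11].

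**Lemma 3** *Given $Z\succeq0$ and a vector $s$, let $u:=Zs/\sqrt{s^TZs}$ if $Zs\ne0$, and $u:=0$ otherwise. Then $Z-uu^T\succeq0$ and $(Z-uu^T)s=0$.*

*Proof* We may assume $Zs\ne0$, so that $s^TZs>0$. The first statement is the Cauchy–Schwarz inequality $(h^TZs)^2\le(h^TZh)(s^TZs)$ for all $h$. The second is the identity $uu^Ts=Zs$. $\square$

## 4 The result

Let $(x,X)\in\mathcal F(R_m)$, not necessarily extreme, and put $Y:=Y(x,X)$. For each $i$, let $u_i$ be the vector that Lemma 3 assigns to $Y$ and $s_i$. It is a nonnegative multiple of $Ys_i$, so (2) and Lemma 3 give

$$
u_i\in\mathcal K,\qquad Y-u_iu_i^T\succeq0,\qquad (Y-u_iu_i^T)s_i=0. \tag{3}
$$

Two propositions show that $Y\in\mathcal C$ as soon as an SOC-RLT or RLT constraint is active, meaning that it holds with equality.

**Proposition 1** *Under Assumptions 1 and 2, if some SOC-RLT constraint is active at $(x,X)$, then $Y\in\mathcal C$.*

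*Proof* If the $i$th one is active, then $u_i^TJu_i=0$, and so $J\bullet(Y-u_iu_i^T)=J\bullet Y\ge0$. By (3) and Lemma 2, both $u_iu_i^T$ and $Y-u_iu_i^T$ lie in $\mathcal C$. $\square$

**Proposition 2** *Under Assumptions 1 and 2, if some RLT constraint is active at $(x,X)$ and no SOC-RLT constraint is, then $Y\in\mathcal C$.*

*Proof* Number the constraints so that $s_1^TYs_2=0$. Then $u_1^Ts_2=u_2^Ts_1=0$. In particular $(Y-u_1u_1^T)s_2=Ys_2$, so Lemma 3, applied to $Y-u_1u_1^T$ and $s_2$, again produces the vector $u_2$. Together with (3), this gives

$$
M:=Y-u_1u_1^T-u_2u_2^T\succeq0,\qquad Ms_1=Ms_2=0.
$$

For $k=1,2$, the number $\alpha_k:=u_k^TJu_k$ is positive because the $k$th SOC-RLT constraint is inactive. Split $Y$ as

$$
Y=Z_1+Z_2,\qquad Z_k:=u_ku_k^T+\frac{\alpha_k}{\alpha_1+\alpha_2}\,M. \tag{4}
$$

Both pieces are positive semidefinite, $Z_1s_2=Z_2s_1=0$, and

$$
J\bullet Z_k=\alpha_k+\frac{\alpha_k}{\alpha_1+\alpha_2}\,(J\bullet Y-\alpha_1-\alpha_2)=\frac{\alpha_k}{\alpha_1+\alpha_2}\,J\bullet Y\ge0.
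$$

By Lemma 2, $Z_1$ and $Z_2$ lie in $\mathcal C$. $\square$

The theorem now follows.

**Theorem 1** (Burer and Yang [5]) *If $\mathcal F(T_m)\ne\emptyset$ and Assumption 1 holds, then $\mathcal F(R_m)=\mathcal H$. In particular, $X=xx^T$ at every extreme point of $\mathcal F(R_m)$.*

*Proof* We must show $\mathcal F(R_m)\subseteq\mathcal H$. Deleting a redundant linear constraint preserves $\mathcal F(T_m)$, $\mathcal H$ and Assumption 1, and it can only enlarge the feasible set of the relaxation. By deleting such constraints one at a time, we may suppose that Assumption 2 holds.

By Minkowski's theorem, it suffices to show that each extreme point $(x,X)$ of $\mathcal F(R_m)$ lies in $\mathcal H$. If an SOC-RLT or RLT constraint is active, this follows from Propositions 1 and 2 and (1).

Otherwise $\mathcal F(R_m)$ and $\mathcal F(R_0)$ coincide near $(x,X)$, so $(x,X)$ is also extreme in $\mathcal F(R_0)$. Lemma 1, applied to $Y(x,X)$, writes $(x,X)$ as a convex combination of points $(y,yy^T)\in\mathcal F(R_0)$. Hence $X=xx^T$. The trace constraint gives $\|x\|\le1$ and the SOC-RLT constraints give $a_i^Tx\le b_i$, so $(x,X)\in\mathcal H$. $\square$

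**Corollary 1** *Under the hypotheses of Theorem 1, $v(R_m)=v(T_m)$ for all $Q$ and $c$.*

*Proof* The linear function $Q\bullet X+c^Tx$ has the same minimum over $\mathcal H$ as over the points $(x,xx^T)$ that generate $\mathcal H$. $\square$

## 5 An extension

Burer and Yang [5, Proposition 3] use a limiting argument to extend the equality of optimal values to the following weaker hypothesis.

**Assumption 3** At each point $x\in\mathcal F(T_m)$ with $\|x\|<1$, at most one linear constraint is tight.

The proof above covers this case without taking limits.

**Proposition 3** *If $\mathcal F(T_m)\ne\emptyset$ and Assumption 3 holds, then $\mathcal F(R_m)=\mathcal H$, and hence $v(R_m)=v(T_m)$.*

*Proof* Suppose first that some feasible point has norm less than 1, and choose it as $p$ in the proof of Lemma 2. There $y\neq w$, so $\|y\|<1$. Likewise $z\ne x$, so $\|z\|<1$. The point $z$ therefore contradicts Assumption 3, and Lemma 2 holds with Assumption 3 in place of Assumption 1. Deleting a redundant constraint preserves Assumption 3, so Sect. 4 applies unchanged.

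Otherwise $\mathcal F(T_m)$ is a convex subset of the unit sphere, and so it is a single point $p$. Any $(x,X)\in\mathcal F(R_m)$ satisfies $\|x\|^2\le\operatorname{trace}(X)\le1$ and $a_i^Tx\le b_i$ for all $i$, so $x=p$. Then $X-pp^T$ is positive semidefinite with trace at most 0, so $X=pp^T$. $\square$

We close with an illustration of the splitting (4). Take $n=2$ with the constraints $-x_1\le0$ and $x_1\le\frac35$, and let

$$
Y=\begin{pmatrix}1&\frac3{10}&0\\[2pt] \frac3{10}&\frac9{50}&0\\[2pt] 0&0&\frac{41}{50}\end{pmatrix}.
$$

This rank-3 matrix satisfies (2). The RLT constraint is active and both SOC-RLT constraints are inactive. We find

$$
u_1=\tfrac1{\sqrt2}\left(1,\tfrac35,0\right)^T,\qquad u_2=\tfrac1{\sqrt2}\,(1,0,0)^T,\qquad M=\operatorname{Diag}\left(0,0,\tfrac{41}{50}\right),
$$

with $\alpha_1=\frac{16}{50}$ and $\alpha_2=\frac{25}{50}$. Formula (4) assigns the fractions $\frac{16}{41}$ and $\frac{25}{41}$ of $M$ to $Z_1$ and $Z_2$. Since $J\bullet Y=0$, these are the only shares for which both pieces satisfy $J\bullet Z_k\ge0$. The piece $Z_1$ decomposes into the points $(\frac35,\pm\frac45)$, and $Z_2$ into the points $(0,\pm1)$, each with weight $\frac14$. Thus $Y$ is the average of the rank-1 matrices at the four corners of the feasible region.
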